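\documentclass[a4paper,12pt]{article}

\usepackage{natbib,enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\uu}{\mathbf{u}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{TU-games with revealed utilities: testing the $\uu$-prenucleolus on finite data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Finitely many explicitly given TU-games, each with an observed payoff vector, are considered. We give a necessary and sufficient condition, which can be checked in polynomial time, for one utility function $\uu$ to put every observed payoff vector into the $\uu$-prenucleolus of its game. With $n$ players a refutation never needs more than $2^n-2$ observations, and this bound is sharp. For linear utility functions, that is, for weighted prenucleoli, the problem is NP-complete, and for $n\geq 4$ no such bound exists. If all observed games are balanced, then the bound also holds in the linear case, and the linear problem is in $\mathrm{NP}\cap\mathrm{coNP}$.
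\end{abstract}

\section{Introduction}

The prenucleolus \citep{Schmeidler1969} regards a unit of excess as equally serious for every coalition. The percapita prenucleolus \citep{Grotte1970} and the weighted prenucleoli \citep{DerksHaller1999,Kleppe2016,Solymosi2019} relax this by dividing each excess by a weight. \citet{DornaiPinter2024} go further, and let each coalition $S$ evaluate its excess by its own increasing function $u_S$. The resulting $\uu$-prenucleolus is an instance of the general nucleolus of \citet{MPT1992}. It is known when it is nonempty and when it is single-valued, and several characterization sets have been found for it \citep{DornaiPinter2024,DornaiPinter2025}.

In these works the utility function is given. An outside observer, however, sees only the games that a group of players faced and the payoffs they agreed on. In this paper we ask when such observations can be explained by a single, unknown utility function. To our knowledge, this question has not been studied even for weighted prenucleoli.

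Our main result is that there is only one kind of obstruction, which we call an improving sequence. It is a list of side payments, carried out in the observed games, such that every affected coalition gains in the observation where it is most dissatisfied, among those in which it is affected. A polynomial time algorithm finds either a utility function or an improving sequence. The utility functions can always be chosen convex, and they can always be chosen concave, so neither property can be tested. If the data can be refuted, then $2^n-2$ of the observations already refute them. If utilities may depend only on the size of the coalition, then $n-1$ observations do. Both bounds are attained. We also give a min-max formula for the measurement error needed to explain the data.

One might expect linear utility functions, which have finitely many parameters, to be easier to test. We show that testing them is NP-complete, even if the worths of all $2^n$ coalitions are listed in the input. Under restricted cooperation, with weights depending on the size, it is NP-complete for a single observed game. Moreover, for every $n\geq 4$ the shortest refutation can be arbitrarily long. The picture changes if all observed games are balanced. Then, apart from a simple condition on the individual observations, linearity only adds that the observations must pass the general test after any rescaling. This puts the problem into $\mathrm{NP}\cap\mathrm{coNP}$. Together with a procedure from a recent preprint \citep{OpenAI2026b}, it also gives a quasipolynomial algorithm.

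The question, and the form of our answers, follow the revealed preference tradition of \citet{Afriat1967}. The role of rescaling parallels the test for homothetic preferences by \citet{Varian1983}. The closest earlier result we know is by \citet{ChambersEchenique2014}: observed divisions of money are egalitarian for some utility functions if and only if the shares move together. This corresponds to the case in which the only feasible non-trivial coalitions are the singletons. At the other extreme, if all coalitions must share one utility function, our test reduces to the criterion of \citet{Kohlberg1971}. Our algorithm builds an order from the top, as is done for and/or precedence constraints \citep{MSS2004} and temporal constraints \citep{BodirskyKara2010}. In the balanced linear case we use the duality theory of max-linear systems \citep{AGG2012}.

The paper is organized as follows. Section \ref{sec:pre} fixes the notation, and Section \ref{sec:obs} introduces improving sequences. In Section \ref{sec:peel} we present the algorithm and prove the characterization. Section \ref{sec:size} determines the size of a refutation, and Section \ref{sec:dist} treats measurement errors. Sections \ref{sec:bal} and \ref{sec:hard} discuss linear utility functions for balanced and for arbitrary games, respectively. The last section concludes.

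\section{Preliminaries}\label{sec:pre}

Let $N$ be a set of $n\geq 2$ players, and let $\A\subseteq\mathcal{P}(N)$ be the set of feasible coalitions, with $\emptyset,N\in\A$. We assume that $\A^*=\A\setminus\{\emptyset,N\}$ is nonempty. A \emph{game} is a function $v\colon\A\to\mathbb{R}$ with $v(\emptyset)=0$. It is \emph{classical} if $\A=\mathcal{P}(N)$. A \emph{preimputation} is a vector $x\in\mathbb{R}^N$ with $x(N)=v(N)$, where $x(S)=\sum_{i\in S}x_i$. The \emph{excess} of $S$ at $x$ is $v(S)-x(S)$. The core is the set of preimputations without a positive excess, and a game is \emph{balanced} if its core is nonempty.

Following \citet{DornaiPinter2024}, a \emph{utility function} is a family $\uu=(u_S)_{S\in\A^*}$ of continuous, strictly increasing functions on $\mathbb{R}$ with a common range. The \emph{$\uu$-excess} of $S$ at $x$ is $u_S(v(S)-x(S))$. Let $E_\uu(x)$ list the $\uu$-excesses in non-increasing order. The \emph{$\uu$-prenucleolus} $N^*_\uu(v)$ is the set of preimputations at which $E_\uu$ is lexicographically minimal. We call $\uu$ \emph{linear} if $u_S(t)=w_St$ with $w_S>0$ for all $S$. Linear utility functions give the weighted prenucleoli.

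A \emph{transfer} is a vector $d\in\mathbb{R}^N$ with $d(N)=0$. A coalition $S\in\A^*$ \emph{gains} if $d(S)>0$, it \emph{loses} if $d(S)<0$, and in both cases it is \emph{affected}. A family $\mathcal{B}\subseteq\A^*$ is \emph{balanced} if it is empty, or if $\sum_{S\in\mathcal{B}}\lambda_S\chi_S=\chi_N$ for some strictly positive $\lambda_S$, where $\chi_S$ is the characteristic vector of $S$. By Stiemke's theorem of the alternative, $\mathcal{B}$ is balanced if and only if every transfer that is nonnegative on $\mathcal{B}$ vanishes on $\mathcal{B}$. One linear program decides this and, if $\mathcal{B}$ is not balanced, finds a violating transfer. We put $\max\emptyset=-\infty$.

The next lemma is the known generalization of Kohlberg's criterion \citep{MPT1992,DornaiPinter2024}. We include its short proof.

\begin{lemma}\label{lem:kohlberg}
For a preimputation $x$ of a game $v$ the following are equivalent.
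\begin{enumerate}[(a)]
\item $x\in N^*_\uu(v)$.
\item For every transfer, the largest $\uu$-excess at $x$ among the gaining coalitions equals the largest one among the losing coalitions.
\item For every $\alpha$, the coalitions with $\uu$-excess at least $\alpha$ at $x$ form a balanced family.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $d$ may be replaced by $-d$, (b) fails if and only if, for some $d$ and $\alpha$, a gaining coalition has $\uu$-excess at least $\alpha$ and no losing coalition does. This says exactly that (c) fails.

Suppose that (b) fails in this way, and let $\alpha$ be the largest affected $\uu$-excess. For small $\varepsilon>0$ all affected coalitions have $\uu$-excess below $\alpha$ at $x+\varepsilon d$. So the components of $E_\uu$ above $\alpha$ are unchanged, and fewer components equal $\alpha$. Hence (a) fails.

Suppose that (b) holds, let $y$ be a preimputation, and put $d=y-x$. If no coalition is affected, then $E_\uu(y)=E_\uu(x)$. Otherwise the largest affected $\uu$-excess at $x$ belongs to a losing coalition. So the largest affected $\uu$-excess is strictly greater at $y$ than at $x$, and $E_\uu(y)$ is lexicographically greater than $E_\uu(x)$.
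\end{proof}

Our examples rest on the following special case. For $\A=\mathcal{P}(N)$ and players $i\neq j$, let $\mathcal{L}$ consist of the coalitions containing $i$ but not $j$, and $\mathcal{R}$ of those containing $j$ but not $i$. Let $\mathcal{Q}=\A^*\setminus(\mathcal{L}\cup\mathcal{R})$.

\begin{lemma}\label{lem:pair}
Let $x$ be a preimputation of a classical game $v$. If $x\in N^*_\uu(v)$, then the largest $\uu$-excesses on $\mathcal{L}$ and on $\mathcal{R}$ are equal. The converse holds if every member of $\mathcal{Q}$ has the largest $\uu$-excess of all coalitions.
\end{lemma}

\begin{proof}
For the first claim apply Lemma \ref{lem:kohlberg}(b) to $\chi_{\{i\}}-\chi_{\{j\}}$. For the second, take any transfer $d$. If $d$ affects some $S\in\mathcal{Q}$, then one of the two members $S$ and $N\setminus S$ of $\mathcal{Q}$ gains and the other loses, so (b) holds for $d$. Otherwise $d$ vanishes outside $\{i,j\}$, and (b) holds by assumption.
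\end{proof}

In statements about complexity all numbers are rational and written in binary, and a game is given by the list of its feasible coalitions and their worths.

\section{Observations and improving sequences}\label{sec:obs}

The observer may know that certain coalitions share their utility function. To cover this, we fix a surjection $\tau\colon\A^*\to\Theta$, call $\tau(S)$ the \emph{type} of $S$, and put $h=|\Theta|$. The two main cases are \emph{individual types}, $\tau(S)=S$, which impose no restriction, and \emph{size types}, $\tau(S)=|S|$.

\begin{definition}
A \emph{data set} is a finite list of observations $(v_k,x_k)$, $k=1,\dots,m$, where $v_k$ is a game on $\A$ and $x_k$ is a preimputation of $v_k$. A utility function $\uu$ \emph{rationalizes} the data set if $u_S=u_T$ whenever $\tau(S)=\tau(T)$, and $x_k\in N^*_\uu(v_k)$ for every $k$. The data set is \emph{(linearly) rationalizable} if some (linear) utility function rationalizes it.
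\end{definition}

An \emph{entry} is a pair $a=(k,S)$ with $S\in\A^*$. Its type is $\tau(S)$ and its excess is $e(a)=v_k(S)-x_k(S)$. A \emph{step} is a pair $(k,d)$, where $d$ is a transfer. In this step the entry $(k,S)$ gains, loses or is affected if $S$ does so under $d$. The entries of the other observations are unaffected.

\begin{definition}\label{def:improving}
Consider a finite sequence of steps that affects at least one entry. For each type $\theta$ having an affected entry, let $M_\theta$ be the set of entries with the largest excess among the affected entries of type $\theta$. The sequence is \emph{improving} if, for every such $\theta$, no member of $M_\theta$ loses in the first step that affects $M_\theta$.
\end{definition}

All excesses here are the observed ones; they are not updated between the steps. The order of the steps only serves to break ties. In particular, a sequence that affects some entry is improving if
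\begin{equation}\label{eq:simple}
\begin{array}{c}
\text{for every losing entry there is a gaining entry}\\
\text{of the same type with strictly larger excess.}
\end{array}
\end{equation}

\begin{example}
Let $N=\{1,2,3\}$, take individual types, and consider three games with $v_k(N)=0$:
\[
\begin{array}{c|rrrrrr}
 & \{1\} & \{2\} & \{3\} & \{1,2\} & \{1,3\} & \{2,3\}\\ \hline
v_1 & 0&0&0&0&0&0\\
v_2 & -1&1&1&-1&-1&-3\\
v_3 & -1&-3&-1&1&-1&1
\end{array}
\]
Let $x_k=0$, which is the Shapley value of each game, and let $d=(1,-1,0)$. The steps $(1,d)$, $(2,-d)$, $(3,-d)$ satisfy \eqref{eq:simple}. Indeed, $\{1\}$ and $\{1,3\}$ are most dissatisfied in the first game, $\{2\}$ in the second and $\{2,3\}$ in the third, and each of them gains there. By the next proposition, no $\uu$-prenucleolus agrees with the Shapley value on these three games.
\end{example}

\begin{proposition}\label{prop:necessary}
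A rationalizable data set has no improving sequence.
\end{proposition}

\begin{proof}
Let $\uu$ rationalize the data, and take a sequence that affects some entry. Let $\alpha$ be the largest $\uu$-excess of an affected entry, and consider the first step that affects an entry of $\uu$-excess $\alpha$. By Lemma \ref{lem:kohlberg}(b), some entry $a$ of $\uu$-excess $\alpha$ loses in this step. Let $\theta$ be the type of $a$. The utility function of this type is strictly increasing, so $M_\theta$ consists of the affected entries of type $\theta$ with $\uu$-excess $\alpha$. Thus our step is the first that affects $M_\theta$, and $a\in M_\theta$ loses in it.
\end{proof}

We will also \emph{merge} a sequence of steps $(k_j,d_j)$ into one transfer per observation:
\begin{equation}\label{eq:merge}
d^{(k)}=\sum_{j\colon k_j=k}\varepsilon^j d_j .
\end{equation}
For small $\varepsilon>0$ the merged transfers affect the same entries as the sequence, and each of these entries gains or loses as it does in the first step that affects it.

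\section{A peeling algorithm for the utility function}\label{sec:peel}

In this section we prove the converse of Proposition \ref{prop:necessary}. We rank the entries from the most to the least dissatisfied. Call a set $F$ of entries \emph{balanced} if $F_k=\{S\colon (k,S)\in F\}$ is balanced for every $k$. The first lemma finds the next group in the ranking.

\begin{lemma}\label{lem:peel}
Let $F$ be a balanced set of entries. Let $r\geq 1$ nonempty, pairwise disjoint sets of entries outside $F$ be given, which we call blocks. In polynomial time one can find either
\begin{enumerate}[(a)]
\item a nonempty collection of blocks whose union with $F$ is balanced, or
\item a sequence of at most $r$ steps that affects every block and no entry of $F$, such that no member of a block loses in the first step that affects this block.
\end{enumerate}
\end{lemma}

\begin{proof}
At the start all blocks are active. Let $G$ be the union of $F$ and the active blocks. If $G$ is balanced, we have (a). Otherwise find $k$ and a transfer $d$ that is nonnegative on $G_k$ and positive on some member of $G_k$. Since $F_k$ is balanced, $d$ vanishes on $F_k$, so $(k,d)$ affects an active block. Append this step to the sequence, deactivate all blocks it affects, and repeat as long as some block is active.

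If no active block remains, at most $r$ steps have been made. Each block was active when it was first affected, so none of its members lost in that step. This is (b).
\end{proof}

Let $\emptyset=F^0\subset F^1\subset\dots\subset F^R$ be a chain of balanced sets, where $F^R$ contains all entries. The \emph{level} $\ell(a)$ of an entry $a$ is the least $\ell$ with $a\in F^\ell$.

\begin{lemma}\label{lem:interpolate}
Suppose that there is such a chain in which, for entries $a,b$ of the same type, $e(a)>e(b)$ holds if and only if $\ell(a)<\ell(b)$. Then the data set is rationalized by piecewise linear convex functions, and also by piecewise linear concave functions. Both can be computed from the chain in polynomial time.
\end{lemma}

\begin{proof}
Take any numbers $y_1>\dots>y_R$. For each type, the points $(e(a),y_{\ell(a)})$ of its entries lie on the graph of a strictly increasing function. Interpolate them linearly and prolong the two outer segments; if there is only one point, use slope $1$. All these functions have range $\mathbb{R}$. In observation $k$ the families in Lemma \ref{lem:kohlberg}(c) are the balanced families $F^\ell_k$, so the data set is rationalized.

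Choose $\Lambda\geq 2$ such that $\Lambda-1$ is at least every ratio of two positive differences of observed excesses. Let $y_\ell=\Lambda^{-\ell}$. At a breakpoint of level $\ell$, the segment on the left rises by less than $\Lambda^{-\ell}$, and the segment on the right by at least $(\Lambda-1)\Lambda^{-\ell}$. So the slopes increase. For $y_\ell=-\Lambda^{\ell}$ the left segment rises by at least $(\Lambda-1)\Lambda^\ell$ and the right one by less than $\Lambda^\ell$. So the slopes decrease.
\end{proof}

\begin{theorem}\label{th:main}
For every data set the following are equivalent.
\begin{enumerate}[(i)]
\item It is rationalizable.
\item It has no improving sequence.
\item It has no improving sequence of at most $h$ steps.
\item It is rationalized by piecewise linear convex functions.
\item It is rationalized by piecewise linear concave functions.
\end{enumerate}
In polynomial time one can find either rationalizations as in (iv) and (v), or an improving sequence of at most $h$ steps.
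\end{theorem}

\begin{proof}
Each of (iv) and (v) implies (i), Proposition \ref{prop:necessary} shows that (i) implies (ii), and (ii) implies (iii). So it is enough to prove the last sentence.

Start with $F=\emptyset$. For each type that has entries outside $F$, form one block from those of them with the largest excess, and apply Lemma \ref{lem:peel}. In case (a), add the selected blocks to $F$ and repeat. If all entries get added, we obtain a chain of balanced sets. Within each type, entries with equal excess were added together, and entries with larger excess were added strictly earlier. So Lemma \ref{lem:interpolate} applies.

Otherwise case (b) occurs, and gives a sequence of at most $h$ steps. Let $\theta$ be a type with an affected entry. All affected entries lie outside $F$, so $\theta$ has a block, and this block is affected. Therefore $M_\theta$ is the set of affected members of this block. By (b), the sequence is improving.
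\end{proof}

In the absence of ties, Theorem \ref{th:main} takes the form of a welfare theorem. Suppose that each coalition $S$ evaluates a list $(y_1,\dots,y_m)$ of preimputations of the observed games by arranging its own excesses $v_k(S)-y_k(S)$ in non-increasing order, and prefers a lexicographically smaller result. This preference involves no comparison between coalitions.

\begin{corollary}
Take individual types, and suppose that no coalition has the same excess in two observations. Then the data set is rationalizable if and only if $(x_1,\dots,x_m)$ is Pareto optimal for these preferences of the coalitions in $\A^*$.
\end{corollary}

\begin{proof}
Each set $M_S$ now consists of one entry. Given an improving sequence, put $y_k=x_k+d^{(k)}$ as in \eqref{eq:merge}. For small $\varepsilon$, the largest affected excess of every affected coalition falls, so this is a Pareto improvement.

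Conversely, let $(y_k)$ be a Pareto improvement, and consider the steps $(k,y_k-x_k)$. If the member of some $M_S$ lost, the largest affected excess of $S$ would rise, and $S$ would be worse off. So the steps form an improving sequence.
\end{proof}

\section{The size of a refutation}\label{sec:size}

In the constructions below we specify an observation by its excesses. This means that $x_k=0$, $v_k(N)=0$, and $v_k(S)$ is the prescribed excess.

\begin{theorem}\label{th:helly}
A data set is rationalizable if and only if each of its subsets of at most $h$ observations is rationalizable.

For classical games and every $n\geq 2$, this bound is sharp both for individual types, where $h=2^n-2$, and for size types, where $h=n-1$. In both cases there are $h$ observations of balanced games that are not rationalizable, although any $h-1$ of them are linearly rationalizable.
\end{theorem}

\begin{proof}
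An improving sequence of at most $h$ steps uses at most $h$ observations, and it remains improving if the others are deleted. So the first claim follows from Theorem \ref{th:main}.

For sharpness, we need a cyclic order $\theta_1,\dots,\theta_h$ of the types and, for each $k$, coalitions $S_k$ of type $\theta_k$ and $T_k$ of type $\theta_{k+1}$, neither of which contains the other. For size types, choose $S_k$ to contain player $1$ but not $2$, and $T_k$ the other way round. For individual types, the case $n=2$ is clear. For $n\geq 3$, join two non-trivial coalitions by an edge if neither contains the other. A coalition of size $s$ is comparable with $2^s+2^{n-s}-4\leq 2^{n-1}-2$ other non-trivial coalitions, so its degree is at least $2^{n-1}-1=h/2$. A graph on $h\geq 3$ vertices with all degrees at least $h/2$ has a Hamiltonian cycle \citep{Dirac1952}, and this cycle gives the required order.

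For observation $k$ choose $i\in S_k\setminus T_k$ and $j\in T_k\setminus S_k$, and form $\mathcal{L},\mathcal{R},\mathcal{Q}$ for this pair. Give excess $0$ to the members of $\mathcal{Q}$, excess $-1$ to $S_k$, excess $-2$ to $T_k$, and excess $-2^{h}$ to all other coalitions. The game is balanced. Take the step $(k,\chi_{\{i\}}-\chi_{\{j\}})$ for each $k$. Every type has a gaining entry of excess $-1$, and every losing entry has excess at most $-2$. So \eqref{eq:simple} holds, and the data set is not rationalizable.

Now delete one observation. After rotating the indices, we may assume that it is observation $h$. Give type $\theta_k$ the utility function $t\mapsto 2^{-k}t$. In observation $k<h$ both $S_k$ and $T_k$ have $\uu$-excess $-2^{-k}$, and the other members of $\mathcal{L}\cup\mathcal{R}$ have $\uu$-excess at most $-1$. By Lemma \ref{lem:pair}, these observations are rationalized.
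\end{proof}

\section{The distance from rationalizability}\label{sec:dist}

The worths of coalitions that never formed are usually only estimated. Let $\delta^*$ be the infimum of those $\delta\geq 0$ for which the data set can be made rationalizable by changing each $v_k(S)$, $S\in\A^*$, by at most $\delta$. If there is no such $\delta$, then $\delta^*=\infty$.

Let $\mathbf{d}=(d^{(1)},\dots,d^{(m)})$ consist of one transfer per observation, and suppose that it affects some entry. Let $e^+_\theta$ and $e^-_\theta$ be the largest excess of a gaining and of a losing entry of type $\theta$, respectively. The \emph{margin} $\mu(\mathbf{d})\in[-\infty,\infty]$ is the minimum of $e^+_\theta-e^-_\theta$ over the types that have an affected entry. It takes only finitely many values.

\begin{theorem}
We have $\delta^*=\frac12\max\{0,\ \max_{\mathbf{d}}\mu(\mathbf{d})\}$, and $\delta^*$ can be computed in polynomial time.
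\end{theorem}

\begin{proof}
Put $\mu^*=\max_{\mathbf{d}}\mu(\mathbf{d})$. If $2\delta<\mu(\mathbf{d})$, then $\mathbf{d}$ satisfies \eqref{eq:simple} after any change of size at most $\delta$. Hence $\delta^*\geq\mu^*/2$.

Fix a number $\eta\geq 0$, and run the algorithm of Theorem \ref{th:main} with different blocks. Now the blocks are the singletons $\{a\}$ such that $a\notin F$ and $e(a)\geq e(b)-\eta$ for all $b\notin F$ of the same type.

If case (b) of Lemma \ref{lem:peel} occurs, merge the steps by \eqref{eq:merge}. Then every block gains and $F$ is unaffected. In each affected type, an entry with the largest excess outside $F$ gains. A losing entry of this type is not a block, so its excess is smaller by more than $\eta$. Thus $\mu^*>\eta$.

Otherwise we obtain a chain of balanced sets in which $e(b)\leq e(a)+\eta$ whenever $a,b$ have the same type and $\ell(b)\geq\ell(a)$. For $\varepsilon>0$ put
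\[
e'(a)=\max\{e(b)\colon b\text{ has the type of }a,\ \ell(b)\geq\ell(a)\}-\eta/2-\varepsilon\,\ell(a).
\]
Then $|e'(a)-e(a)|\leq\eta/2+\varepsilon R$. Within a type, $e'$ is a strictly decreasing function of the level. By Lemma \ref{lem:interpolate} the excesses $e'$ are rationalizable. Hence $\delta^*\leq\eta/2$, and so $\mu^*\leq\eta$.

Therefore the run produces a chain if and only if $\eta\geq\mu^*$, and the formula follows. Finally, $\max\{0,\mu^*\}$ is either infinite or a difference of two observed excesses, so polynomially many runs determine it.
\end{proof}

\section{Linear utility functions and balanced games}\label{sec:bal}

We first note that linear rationalizability is in NP for arbitrary games. By Lemma \ref{lem:kohlberg}(c), only the order of the weighted excesses within each observation matters. A given order is described by linear equations and strict inequalities in the weights. So, if suitable weights exist, there are some of polynomial size, and they can be verified by linear programming.

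In the rest of this section every observed game is balanced. Write $u_S(t)=t/q_{\tau(S)}$ with $q>0$, and put
\[
s_k(S)=x_k(S)-v_k(S),\qquad \mathcal{Z}_k=\{S\in\A^*\colon s_k(S)=0\}.
\]
We call the data set \emph{admissible} if $\A^*$ is balanced and, for every $k$, $s_k\geq 0$ and $\mathcal{Z}_k$ is balanced. This can be checked in polynomial time. If it fails, then a single observation is not linearly rationalizable. Indeed, a weighted prenucleolus of a balanced game lies in the core, and then $\A^*$ and $\mathcal{Z}_k$ are among the families in Lemma \ref{lem:kohlberg}(c).

A \emph{test} is a triple $(k,S,d)$, where $S\in\A^*$ and $d$ is a transfer that vanishes on $\mathcal{Z}_k$ and has $d(S)>0$. If $\A^*$ is balanced, every test has a losing coalition.

\begin{lemma}\label{lem:system}
A positive vector $q$ rationalizes an admissible data set if and only if
\begin{equation}\label{eq:system}
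q_{\tau(S)}\leq\max_{T\colon d(T)<0}\frac{s_k(S)}{s_k(T)}\,q_{\tau(T)}\qquad\text{for every test }(k,S,d).
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:kohlberg}(b) in observation $k$. If $d$ affects a member of the balanced family $\mathcal{Z}_k$, then this family contains both a gaining and a losing coalition, and both maxima are $0$. If $d$ vanishes on $\mathcal{Z}_k$, then \eqref{eq:system} says that some losing coalition has a $\uu$-excess at least as large as that of $S$. These conditions for $d$ and $-d$ together are (b).
\end{proof}

System \eqref{eq:system} has finitely many distinct inequalities. For such systems there is a theorem of the alternative, known from the theory of mean payoff games \citep{EM1979,MSS2004,AGG2012}. We prove the quantitative version that we need.

\begin{lemma}\label{lem:alternative}
Consider finitely many inequalities $q_i\leq\max_{(c,j)\in J}cq_j$ in $h$ variables, where each $J$ is finite and nonempty and each $c$ is positive. Exactly one of the following holds.
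\begin{enumerate}[(a)]
\item There is a positive solution $q$.
\item There are a nonempty set $I$ of variables, a positive vector $p\in\mathbb{R}^I$ and, for each $i\in I$, an inequality with left-hand side $q_i$, all of whose terms $(c,j)$ satisfy $j\in I$ and $p_i>cp_j$.
\end{enumerate}
Suppose that every $c$ is a ratio of integers from $[1,W]$, and put $g=1/(hW^h)$. Then in (a) we may require $-hW\leq\ln q_i\leq 0$. In (b) we may require $0\leq\ln p_i\leq hW$ and $\ln p_i\geq g+\ln c+\ln p_j$.
\end{lemma}

\begin{proof}
If both hold, take $i\in I$ maximizing $q_i/p_i$. For some term of its inequality, $q_i\leq cq_j\leq cp_jq_i/p_i<q_i$, which is impossible.

Regard each term as an arc from $i$ to $j$ with weight $c$, and define the weight of a walk as the product along it. The empty walk has weight $1$. Given a solution, keep one maximizing term of each inequality. Every cycle of the kept arcs has weight at least $1$. Let $q_i$ be the least weight of a walk from $i$ along these arcs. This is a solution with $W^{-h}\leq q_i\leq 1$.

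Now suppose that there is no solution. Pass to a minimal subsystem without a solution, and let $I$ be the set of its left-hand variables. It has three properties.

First, no two inequalities have the same left-hand side $q_i$. Otherwise take a solution of the subsystem without the first of them, and a solution without the second. Scale the two solutions so that they agree at $i$. Their coordinatewise maximum satisfies the whole subsystem.

Second, every right-hand variable $q_j$ belongs to $I$. Otherwise omit an inequality in which it occurs, solve the rest, and then increase $q_j$ until the omitted inequality holds.

Third, every simple cycle has weight less than $1$. Otherwise there are positive numbers $r_i$ on the cycle with $r_i\leq cr_j$ along its arcs. Omit the inequality of one vertex of the cycle, and let $q$ solve the rest. Scale $r$ so that $r\geq q$ on the cycle, and replace $q$ by $r$ there. The inequalities of the vertices of the cycle now hold, and the others remain valid.

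By the third property, there is $\lambda>1$ such that every cycle has weight at most $1$ after all arc weights are multiplied by $\lambda$. Let $p_i$ be the largest modified weight of a walk from $i$. Then $p_i\geq\lambda cp_j$, which gives (b). Under the assumption on the coefficients, a simple cycle has weight at most $1-W^{-h}\leq\exp(-hg)$. So we may take $\lambda=\exp(g)$, and then $0\leq\ln p_i\leq h(1+\ln W)\leq hW$.
\end{proof}

A \emph{rescaled observation} is a pair $(\rho v_k,\rho x_k)$ with $\rho>0$. The same observation may be used with several factors.

\begin{theorem}\label{th:balanced}
For a data set of balanced games the following are equivalent.
\begin{enumerate}[(i)]
\item It is linearly rationalizable.
\item It is admissible, and every finite list of rescaled observations is rationalizable.
\item It is admissible, and no list of at most $h$ rescaled observations has an improving sequence.
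\item Each of its subsets of at most $h$ observations is linearly rationalizable.
\end{enumerate}
Deciding these conditions is in $\mathrm{NP}\cap\mathrm{coNP}$.
\end{theorem}

\begin{proof}
A linear utility function that rationalizes an observation also rationalizes its multiples. So (i) implies (ii) and (iv), and each of these implies (iii) by Proposition \ref{prop:necessary}.

Suppose that the data set is admissible and (i) fails. By Lemmata \ref{lem:system} and \ref{lem:alternative}, there are $I\subseteq\Theta$, a vector $p>0$, and for each $\theta\in I$ a test $(k,S,d)$ with $\tau(S)=\theta$ such that
\begin{equation}\label{eq:certificate}
\tau(T)\in I\quad\text{and}\quad p_\theta\,\frac{s_k(T)}{s_k(S)}>p_{\tau(T)}\qquad\text{whenever }d(T)<0 .
\end{equation}
For each $\theta\in I$ take a copy of observation $k$, rescaled by $p_\theta/s_k(S)$, and carry out the transfer $d$ in it. Then every $\theta\in I$ has a gaining entry of excess $-p_\theta$. By \eqref{eq:certificate}, every losing entry has a type $\theta'\in I$ and an excess below $-p_{\theta'}$. So \eqref{eq:simple} holds, and (iii) fails.

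The tests and the vector $p$ certify that (i) fails. The transfers matter only through their signs on $\A^*$, and \eqref{eq:certificate} is linear in $p$. So the certificate can be chosen of polynomial size. Membership in NP was shown above.
\end{proof}

By Theorem \ref{th:helly}, the bound in (iv) is sharp for classical games with individual or size types.

\begin{remark}
Give excess $0$ to the members of $\mathcal{Q}$, excess $-a_{kS}<0$ to $S\in\mathcal{L}$, and excess $-b_{kT}<0$ to $T\in\mathcal{R}$. By Lemma \ref{lem:pair}, linear rationalizability with individual types becomes the solvability of
\[
\min_{S\in\mathcal{L}}a_{kS}w_S=\min_{T\in\mathcal{R}}b_{kT}w_T,\qquad k=1,\dots,m,
\]
in positive numbers. These are two-sided tropical linear systems, the algebraic form of mean payoff games \citep{AGG2012}. Recent preprints solve explicitly given mean payoff games in quasipolynomial time \citep{OpenAI2026a}, and even in polynomial time; see for instance the case without random vertices of Theorem 1 in \citet{LXF2026}. These results do not apply directly to \eqref{eq:system}, which in general has more than polynomially many inequalities.
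\end{remark}

We therefore use a procedure that needs only evaluations of a map. The following statement is the labeling theorem in Section 3 of the preprint \citet{OpenAI2026b}, with all masses equal to $1/h$. Only Proposition \ref{prop:quasi} depends on it.

\begin{theorem}[\citealp{OpenAI2026b}]\label{th:label}
Let $\Phi\colon\mathbb{R}^h\to\mathbb{R}^h$ be order-preserving, with $\Phi(z+c\one)=\Phi(z)+\gamma c\one$ for all $z$ and $c$, where $0<\gamma<1$. Let $a\in\mathbb{Z}^h$, and let $D=b2^r$ with integers $128\leq b\leq 255$ and $r\geq 0$. One can compute a sign for each coordinate with the following property. For all integer vectors $Y,Z$ in the cube $[a,a+D\one]$ with $Y\leq\Phi(Y)$ and $\Phi(Z)\leq Z$, coordinate $i$ has sign $+$ if $Y_i\geq a_i+31D/32$, and sign $-$ if $Z_i\leq a_i+D/32$. The procedure uses $\Phi$ only by evaluating $\lfloor\Phi\rfloor$ at integer points of the cube.
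\end{theorem}

The procedure is recursive, and each call has $O(h)$ children. One child lowers $r$ by one. Each of the others multiplies the products of the masses by at least $32/25$ without increasing $r$, and this can happen only $O(\log(h+1))$ times along a branch. A call without children makes $O(h)$ evaluations. So the procedure uses $(h+r+2)^{O(\log(h+1))}$ evaluations and arithmetic operations.

\begin{proposition}\label{prop:quasi}
For data sets of balanced games, linear rationalizability can be decided in time $2^{O(\log^2L)}$, where $L$ is the length of the input.
\end{proposition}

\begin{proof}
Check admissibility, and scale the data so that all $s_k(S)$ are integers in $[0,W]$, where $W\geq 2$ is an integer. Put $g=1/(hW^h)$, $B=hW$, $\kappa=8B/g$ and $\gamma=1-1/\kappa$. For $S\notin\mathcal{Z}_k$ compute a rational $\sigma_k(S)$ within $g/8$ of $\ln s_k(S)$. All these numbers have polynomial size. Define
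\[
\Phi_\theta(z)=\min\Big\{\gamma z_\theta,\ \min_{(k,S,d)}\ \max_{T\colon d(T)<0}\big(\sigma_k(S)-\sigma_k(T)+\gamma z_{\tau(T)}\big)\Big\},
\]
where $(k,S,d)$ ranges over the tests with $\tau(S)=\theta$. This map satisfies the assumptions of Theorem \ref{th:label}. It is a contraction in the maximum norm, so it has a unique fixed point $z^*$, and $\|z^*\|_\infty\leq\kappa\|\Phi(0)\|_\infty$.

\emph{Evaluating $\Phi$.} Fix $z$, $k$ and $S\notin\mathcal{Z}_k$. For $T\notin\mathcal{Z}_k$ let $\beta_T$ be the expression in parentheses. The minimum over $d$ is the least $\beta$ among the numbers $\beta_T$ for which some transfer has $d(S)=1$, vanishes on $\mathcal{Z}_k$, and has $d(T)\geq 0$ whenever $\beta_T>\beta$. If there is no such $\beta$, there is no test. So polynomially many linear programs give $\Phi(z)$.

\emph{The fixed point decides the problem.} Apply Lemma \ref{lem:alternative} to \eqref{eq:system}. In case (a), let $z=\ln q\in[-B,0]^h$. Since $\gamma z\geq z$, we have $\Phi(z)\geq z-(g/4)\one$. As $2B(1-\gamma)=g/4$, the vector $y=z-2B\one$ satisfies $y\leq\Phi(y)$. Iterating $\Phi$ gives $z^*\geq y\geq-3B\one$.

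In case (b), let $\pi=\ln p$, and choose $i\in I$ maximizing $z^*_i-\pi_i$, with maximum $\nu$. For some term $(c,j)$ of the inequality of $i$,
\[
z^*_i\leq\ln c+\tfrac g4+\gamma z^*_j\leq\pi_i-\pi_j-\tfrac{3g}4+\gamma(\pi_j+\nu)\leq\pi_i-\tfrac{3g}4+\gamma\nu .
\]
Hence $\nu\leq-6B$ and $z^*_i\leq-5B$. So it suffices to find $z^*$ with error less than $1$.

\emph{Locating the fixed point.} We shrink a cube as in \citet{OpenAI2026b}. Put $K=200\kappa$ and $\hat\Phi(t)=K\Phi(t/K)$. Let $Y=\lfloor Kz^*\rfloor-\kappa\one$ and $Z=\lceil Kz^*\rceil+\kappa\one$. Since $\gamma(\kappa+1)\leq\kappa$, we have $Y\leq\hat\Phi(Y)$ and $\hat\Phi(Z)\leq Z$. Moreover, $Y\leq Kz^*\leq Z\leq Y+3\kappa\one$.

The bound on $z^*$ gives an initial cube, with $\log D$ polynomial in $L$, that contains $Y$ and $Z$. While $D\geq 192\kappa$, apply Theorem \ref{th:label} to $\hat\Phi$. The sign $-$ implies $Z_i<a_i+63D/64$, and the sign $+$ implies $Y_i>a_i+D/64$. The next smaller permitted width lies between $127D/128$ and $255D/256$. So we can pass to a cube of that width which still contains $Y$ and $Z$. After polynomially many rounds $D<K$, and $z^*$ is known with error less than $1$.
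\end{proof}

\section{Two negative results for linear utility functions}\label{sec:hard}

With negative excesses, Lemma \ref{lem:pair} equates two minima of multiples of the weights. With positive excesses it equates two maxima. In this section we combine the two kinds of observations.

\begin{theorem}\label{th:np}
Linear rationalizability is NP-complete in each of the following cases:
\begin{enumerate}[(a)]
\item classical games and individual types, even for data sets that are known to be rationalizable;
\item a single game with restricted cooperation, and size types.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in NP was shown in Section \ref{sec:bal}. Satisfiability is NP-complete for formulas in which each clause is nonempty and contains either only positive or only negative literals \citep{Gold1978,GareyJohnson1979}. Take such a formula. Add at least one new variable, so that the number $V$ of variables becomes the next power of two. Also add the negative clause containing all variables. This does not change satisfiability.

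(a) Let $2^{n-2}=V$, fix two players, and identify the variables with the members of $\mathcal{L}$. Each clause $C$ gives one observation, with these excesses:
\[
\begin{array}{l|cccc}
 & S\in C & S\in\mathcal{L}\setminus C & S\in\mathcal{R} & S\in\mathcal{Q}\\ \hline
C\text{ negative} & -1 & -2 & -1 & 1\\
C\text{ positive} & 1 & 0 & 2 & 1
\end{array}
\]
Since $2^n=4V$, the data set has polynomial size.

Suppose that the weights $w$ rationalize it, and put $\rho=\min_{T\in\mathcal{R}}w_T$. We apply Lemma \ref{lem:pair}. The added clause gives $\min_{S\in\mathcal{L}}w_S=\rho$. In particular $2w_S>\rho$ on $\mathcal{L}$, so every negative clause contains some $S$ with $w_S=\rho$. A positive clause $C$ gives $\max_{S\in C}w_S=2\max_{T\in\mathcal{R}}w_T>\rho$. So we satisfy the formula by making $S$ true exactly when $w_S>\rho$.

Conversely, take a satisfying assignment. Give weight $2$ to the true variables and to $\mathcal{Q}$, and weight $1$ to the false variables and to $\mathcal{R}$. The maxima on $\mathcal{L}$ and $\mathcal{R}$ are both $-1$ for a negative clause and both $2$ for a positive clause. The members of $\mathcal{Q}$ have $\uu$-excess $2$, so Lemma \ref{lem:pair} applies.

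Whether or not the formula is satisfiable, the same values arise from the following nonlinear utility function. Let $u_S(t)=t$ for $S\in\mathcal{R}$, and $u_S(t)=\max\{t,2t\}$ for all other $S$. So the data set is always rationalizable.

(b) Take players $1,\dots,V+2$, and two further players $i_C,j_C$ for every clause $C$. Number the variables $1,\dots,V$. The non-trivial feasible coalitions are
\begin{itemize}
\item $\{i_C\}\cup\{1,\dots,r+2\}$ for each clause $C$ and variable $r$, with the excess that the table assigns to variable $r$ in the row of $C$;
\item $\{j_C,1,2\}$ for each clause $C$, with the excess in column $\mathcal{R}$ of that row;
\item the pairs $\{i_C,j_C\}$ and the singletons $\{1\},\dots,\{V+2\}$, with excess $1$.
\end{itemize}
The weight of size $r+3$ now plays the role of the weight of variable $r$, and the weight of size $3$ that of the weights on $\mathcal{R}$. Lemma \ref{lem:kohlberg}(b) for the transfers $d_C=\chi_{\{i_C\}}-\chi_{\{j_C\}}$ gives the same equations as in (a). So rationalizing weights give a satisfying assignment.

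Conversely, given a satisfying assignment, choose the weights as in (a), and give weight $2$ to the sizes $1$ and $2$. The coalitions in the third group partition $N$ and have the largest $\uu$-excess. If a transfer affects one of them, then one of them gains and one loses. Every other transfer is a linear combination of the $d_C$. These affect disjoint families of coalitions, and each of them satisfies the condition in Lemma \ref{lem:kohlberg}(b). So every transfer satisfies it.
\end{proof}

The second result shows that Theorem \ref{th:balanced}(iv) fails for arbitrary games, whatever number replaces $h$.

\begin{theorem}
Take classical games and individual types. For all integers $n\geq 4$ and $M\geq 1$ there is a data set that is not linearly rationalizable, although each of its subsets of at most $M$ observations is.
\end{theorem}

\begin{proof}
Fix two players. The members of $\mathcal{Q}$ have excess $1$ in every observation. Their weights can be chosen equal and large. So, by Lemma \ref{lem:pair}, a set of such observations is linearly rationalizable if and only if some weights on $\mathcal{L}\cup\mathcal{R}$ make the two maxima equal in each of them.

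Colour the members of $\mathcal{L}\cup\mathcal{R}$ with three colours, using every colour on both sides. For each $S\in\mathcal{L}$ and $T\in\mathcal{R}$ of the same colour, take an observation with excess $1$ at $S$ and $T$, and $0$ elsewhere on $\mathcal{L}\cup\mathcal{R}$. These observations say exactly that the weights depend only on the colour. Denote the three weights by $a,b,c$.

In the remaining observations, the excess on each side depends only on the colour. The table lists them with the conditions that they express, for $r=0,\dots,M$.
\[
\begin{array}{l|l|l|l}
 & \text{excesses on }\mathcal{L} & \text{excesses on }\mathcal{R} & \text{condition}\\ \hline
 & (1,0,1) & (1,0,0) & a\geq c\\
 & (1,0,2^M) & (0,0,2^M) & a\leq 2^Mc\\
P_r & (2^{-r-1},2^r,1) & (2^{-r-1},2^r,0) & a\geq 2^{r+1}c\ \text{ or }\ b\geq 2^{-r}c\\
P'_r & -(2^{1-r},2^{r+1},1) & -(2^{1-r},2^{r+1},2) & a\leq 2^{r-1}c\ \text{ or }\ b\leq 2^{-r-1}c
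\end{array}
\]
If $a\geq 2^rc$, then $P'_r$ gives $b\leq 2^{-r-1}c$, and then $P_r$ gives $a\geq 2^{r+1}c$. Starting from $a\geq c$ we reach $a\geq 2^{M+1}c$, which contradicts the second row.

A subset of at most $M$ observations omits both $P_r$ and $P'_r$ for some $r$. The weights $(a,b,c)=(2^r,2^{-r},1)$ satisfy all the other conditions.
\end{proof}

\section{Conclusion}

We have determined which finite data sets the $\uu$-prenucleolus can explain: those without an improving sequence. This can be tested in polynomial time, and a refutation needs at most as many observations as there are unknown functions. For linear utility functions the test is NP-complete, and with four or more players refutations have no bounded size. For balanced games the bound returns, and the linear test is in $\mathrm{NP}\cap\mathrm{coNP}$.

We have not settled whether linear rationalizability of balanced games can be decided in polynomial time. One possible route is to extend the polynomial algorithms for mean payoff games to system \eqref{eq:system}, whose inequalities are accessible through linear programming. Another direction is prediction. Theorem \ref{th:main} decides whether a proposed outcome of a new game is compatible with past observations, and it would be useful to describe the set of all compatible outcomes.

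\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{Afriat1967}
Afriat SN (1967) The construction of utility functions from expenditure data. International Economic Review 8:67--77.

\bibitem[Akian et~al.(2012)]{AGG2012}
Akian M, Gaubert S, Guterman A (2012) Tropical polyhedra are equivalent to mean payoff games. International Journal of Algebra and Computation 22:1250001.

\bibitem[Bodirsky and K\'ara(2010)]{BodirskyKara2010}
Bodirsky M, K\'ara J (2010) The complexity of temporal constraint satisfaction problems. Journal of the ACM 57(2), Article 9.

\bibitem[Chambers and Echenique(2014)]{ChambersEchenique2014}
Chambers CP, Echenique F (2014) On the consistency of data with bargaining theories. Theoretical Economics 9:137--162.

\bibitem[Derks and Haller(1999)]{DerksHaller1999}
Derks J, Haller H (1999) Weighted nucleoli. International Journal of Game Theory 28:173--187.

\bibitem[Dirac(1952)]{Dirac1952}
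Dirac GA (1952) Some theorems on abstract graphs. Proceedings of the London Mathematical Society (3) 2:69--81.

\bibitem[Dornai and Pint\'er(2024)]{DornaiPinter2024}
Dornai Zs, Pint\'er M (2024) TU-games with utilities: the prenucleolus and its characterization set. arXiv:2407.15372.

\bibitem[Dornai and Pint\'er(2025)]{DornaiPinter2025}
Dornai Zs, Pint\'er M (2025) Characterizations of the u-prenucleolus by dually-u-essential coalitions. Annals of Operations Research 349:1575--1607.

\bibitem[Ehrenfeucht and Mycielski(1979)]{EM1979}
Ehrenfeucht A, Mycielski J (1979) Positional strategies for mean payoff games. International Journal of Game Theory 8:109--113.

\bibitem[Garey and Johnson(1979)]{GareyJohnson1979}
Garey MR, Johnson DS (1979) Computers and Intractability. Freeman.

\bibitem[Gold(1978)]{Gold1978}
Gold EM (1978) Complexity of automaton identification from given data. Information and Control 37:302--320.

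\bibitem[Grotte(1970)]{Grotte1970}
Grotte JH (1970) Computation of and observations on the nucleolus, the normalized nucleolus and the central games. Master's thesis, Cornell University.

\bibitem[Kleppe et~al.(2016)]{Kleppe2016}
Kleppe J, Reijnierse H, Sudh\"olter P (2016) Axiomatizations of symmetrically weighted solutions. Annals of Operations Research 243:37--53.

\bibitem[Kohlberg(1971)]{Kohlberg1971}
Kohlberg E (1971) On the nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 20:62--66.

\bibitem[Lu et~al.(2026)]{LXF2026}
Lu T, Xiao H, Fang Q (2026) A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.

\bibitem[Maschler et~al.(1992)]{MPT1992}
Maschler M, Potters JAM, Tijs SH (1992) The general nucleolus and the reduced game property. International Journal of Game Theory 21:85--106.

\bibitem[M\"ohring et~al.(2004)]{MSS2004}
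M\"ohring RH, Skutella M, Stork F (2004) Scheduling with AND/OR precedence constraints. SIAM Journal on Computing 33:393--415.

\bibitem[OpenAI(2026a)]{OpenAI2026a}
OpenAI (2026a) Deterministic quasipolynomial-time mean-payoff games. Preprint, 25 September 2026, github.com/openai/math.

\bibitem[OpenAI(2026b)]{OpenAI2026b}
OpenAI (2026b) Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, 5 October 2026, github.com/openai/math.

\bibitem[Schmeidler(1969)]{Schmeidler1969}
Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 17:1163--1170.

\bibitem[Solymosi(2019)]{Solymosi2019}
Solymosi T (2019) Weighted nucleoli and dually essential coalitions. International Journal of Game Theory 48:1087--1109.

\bibitem[Varian(1983)]{Varian1983}
Varian HR (1983) Non-parametric tests of consumer behaviour. Review of Economic Studies 50:99--110.

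\end{thebibliography}

\end{document}
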